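\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\prank}{\mathrm{rank}_{\mathrm{psd}}}
\newcommand{\rootrank}{\mathrm{rank}_{\sqrt{\ }}}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The square root rank of the correlation polytope is full}
\author{Claude}
\date{Autonomous unpublished manuscript}
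\maketitle

\begin{abstract}
The square root rank of a nonnegative matrix is the least rank that can be reached by replacing every entry with one of its square roots. We determine it exactly for the slack matrix of the correlation polytope $\COR_n$. It equals $2^n$, the number of vertices, for every $n\ne 3$, and it equals $7$ for $n=3$. Lee and Wei had proved a lower bound of $3^{n/3-1}$, by an argument that can reach at most $O(2^n/\sqrt n)$. We attach primes to facets of the polytope so that each prime halves the kernel of any entrywise square root, and then construct enough such facets to leave no kernel. A $2$-adic argument supplies the additional rank needed for small $n$. For $n\ge4$ the positive semidefinite rank of the same matrix is smaller by at least a constant factor, so no lower bound on that quantity can imply our result.
\end{abstract}

\section{Introduction}
A nonnegative matrix $A$ has many entrywise square roots, one for each assignment of signs to its nonzero entries. The least rank among them is the square root rank of $A$. A lower bound has to handle all sign patterns at once, and exact values are hard to come by. In general, computing the square root rank is NP-hard \cite{FGPRT15}.

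This quantity arises in the study of positive semidefinite (PSD) factorizations. The PSD-rank of $A$ is the least $r$ for which one can write $A(i,j)=\Tr(E_iF_j)$ with real PSD matrices $E_i,F_j$ of order $r$. If the factors are required to have rank at most one, the least possible $r$ is the square root rank \cite{GRT13}. Finding a square root of low rank is therefore a basic way to construct a small PSD factorization.

The matrices of greatest interest come from polytopes. The slack matrix of a polytope has a row for each facet and a column for each vertex, and records by how much the vertex satisfies the facet inequality. Yannakakis \cite{Yan91} showed that its nonnegative factorizations correspond to descriptions of the polytope as a projection of a polyhedron. Gouveia, Parrilo and Thomas \cite{GPT13} showed that its PSD factorizations correspond in the same way to descriptions by semidefinite programs.

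The central example is the correlation polytope $\COR_n$, whose vertices are the $2^n$ matrices $xx^T$ with $x\in\{0,1\}^n$. We write $S_n$ for its slack matrix. Fiorini et al.\ \cite{FMPTW15} proved that $S_n$ has nonnegative rank $2^{\Omega(n)}$, and Lee, Raghavendra and Steurer \cite{LRS15} proved that it has PSD-rank $2^{\Omega(n^{2/13})}$. Building on work of Kothari and Lin \cite{KL26}, Pelleriti and Pokutta \cite{PP26} recently obtained a PSD-rank bound of $2^{\Omega(n)}$ for stable set polytopes of certain $n$-vertex graphs. These polytopes are projections of faces of $\COR_n$, so the bound also holds for $S_n$. In the other direction, a construction of Fawzi, Saunderson and Parrilo \cite{FSP16} shows that the PSD-rank of $S_n$ is at most $(\frac12+o(1))2^n$.

For the square root rank, the strongest earlier result we know is that of Lee and Wei \cite{LW14}. They state the lower bound $3^{n/3-1}$, which they derive from the sharper bound $\frac12\binom{n}{p+1}$, where $p$ is a prime nearest to $n/2$. By the prime gap estimate of \cite{BHP01}, this expression is at least $2^{n-O(n^{0.05})}$. It is always $O(2^n/\sqrt n)$, a vanishing fraction of the number of columns.

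Our main result gives the exact value for every $n\ge1$:
\[
\rootrank(S_n)=
\begin{cases}
2^n & \text{if } n\ne 3,\\
7 & \text{if } n=3.
\end{cases}
\]
Thus for $n\ne3$ no choice of signs creates even one linear dependence among the columns, although $S_n$ itself has rank only $\binom{n+1}{2}+1$. The cut polytope of the complete graph on $n+1$ nodes is affinely isomorphic to $\COR_n$ \cite{DS90}, so its square root rank is determined as well.

We start from the idea of Lee and Wei, who use the symmetry between $\sqrt p$ and $-\sqrt p$ to show that a certain submatrix has at least half of full rank. We prove a relative form of their bound, which halves whatever kernel the previous rows have left and can therefore be repeated with larger and larger primes. Each repetition needs a facet on which the new prime appears at a single vertex, and much of our work goes into constructing these facets. A sequence of distinct primes was used earlier by Fawzi et al.\ \cite{FGPRT15} to give matrices of full square root rank. Their argument spends one prime for each unit of rank, whereas for us $n+1$ primes give rank $2^n$. Our method also gives the optimal bound for decompositions of $S_n$ of the more general type considered in \cite{LW14}.

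\section{Preliminaries}

\subsection{Notation and definitions}
The entrywise product of matrices is written $\circ$, and $\sqrt A$ is the entrywise nonnegative square root of $A$. We write $\prank(A)$ for the PSD-rank.

\begin{definition}
For a nonnegative matrix $A$, let $\rootrank(A)=\min\{\rank(B): B \text{ real},\ B\circ B=A\}$.
\end{definition}

We identify functions on $\{0,1\}^n$ with vectors of length $2^n$. The degree of a function $f$ is that of its multilinear polynomial, and $Z(f)$ is its set of zeros in $\{0,1\}^n$. We call $f$ \emph{affine} if its degree is at most one and \emph{quadratic} if its degree is at most two. The quadratic functions of $x$ are exactly the affine functions of $xx^T$. The slacks of the facet inequalities of $\COR_n$ are therefore the following functions, which we simply call facets.

\begin{definition}
A \emph{facet} in $n$ variables is a nonzero, nonnegative, quadratic function $f$ on $\{0,1\}^n$ such that every quadratic function vanishing on $Z(f)$ is a scalar multiple of $f$. The rows of $S_n$ are the facets in $n$ variables, one from each class of positive multiples.
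\end{definition}

The choice of multiples does not affect any rank that we consider. Our lower bounds use only facets, so they remain true if rows for redundant inequalities are added.

Let $\K$ be a subfield of $\CC$. A \emph{$\K$-root} of a nonnegative function $f$ is a function $x\mapsto\epsilon(x)\sqrt{f(x)}$ with every $\epsilon(x)\in\K\setminus\{0\}$. It is a \emph{signed root} if every $\epsilon(x)$ is $\pm1$. If $B\circ B=S_n$, then the row space of $B$ contains a signed root of every facet. For a prime $p$ we put
\[
\K_{<p}=\K\bigl(\sqrt q : q \text{ prime},\ q<p\bigr).
\]
We use the classical fact that the square roots of $m$ distinct primes generate a field of degree $2^m$ over $\Q$ \cite{Bes40}. In particular $\sqrt p\notin\Q_{<p}$.

For every integer $s$ let $\binom s2=s(s-1)/2$. Given a list $a$ of positive integers and an integer $k$, define
\[
h_{a,k}(x)=\binom{a^Tx-k}{2}.
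\]
This function is quadratic, takes nonnegative integer values, and vanishes exactly when $a^Tx\in\{k,k+1\}$. The inequalities $h_{a,k}\ge0$ are of the well-studied hypermetric type \cite{BH93,DL97}. We write $|a|$ for the sum of the entries of $a$, and $\one_r$ for a list of $r$ ones.

\subsection{Basic facts about facets}
The tools in this subsection are standard in the theory of cut polytopes \cite{BM86,DL92,DL97}. First, permuting the variables maps facets to facets. So does \emph{switching}, which replaces $f(x)$ by $f(x\oplus z)$ for a fixed $z\in\{0,1\}^n$. Both operations permute the cube and preserve degrees. The functions $h_{a,k}$ have a further symmetry.

\begin{fact}\label{ft:exchange}
Let $a=(a_1,\dots,a_r)$ and $u=|a|-2k-1$. Whether $h_{a,k}$ is a facet depends only on the multiset $\{|u|,a_1,\dots,a_r\}$.
\end{fact}
\begin{proof}
Identify $x$ with the pair $\pm z$, where $z=(z_0,\dots,z_r)=(1,2x_1-1,\dots,2x_r-1)$. The quadratic functions become the span of the products $z_iz_j$ with $0\le i\le j\le r$, and
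\[
h_{a,k}=\frac{(uz_0+a_1z_1+\dots+a_rz_r)^2-1}{8}.
\]
Permuting or negating the coordinates of $z$ permutes the pairs $\pm z$ and preserves this span.
\end{proof}

The next lemma is a form of sequential lifting.

\begin{lemma}\label{lem:lift}
Let $f$ be a facet in $r$ variables. Let $g$ be a nonnegative function such that $g-f$ is affine and $Z(g)$ affinely spans $\R^r$. Then $F(x,y)=(1-y)f(x)+y\,g(x)$ is a facet in $r+1$ variables.
\end{lemma}
\begin{proof}
The function $F=f+y(g-f)$ is nonzero, nonnegative and quadratic. Let $Q$ be a quadratic function vanishing on $Z(F)$. As $f$ is a facet, $Q(x,0)=\lambda f(x)$ for some $\lambda$. Hence $Q-\lambda F=y\,\ell(x)$ with $\ell$ affine. Since $\ell$ vanishes on $Z(g)$, it is zero.
\end{proof}

If a facet $f$ has degree exactly two, then no nonzero affine function vanishes on $Z(f)$, so $Z(f)$ affinely spans $\R^r$. Taking $g=f$ shows that such a facet remains a facet when unused variables are added. For example, $x_1x_2$ is a facet in two variables, because it is nonzero at only one point, and so it is a facet in any larger number of variables. Our other starting facets are Padberg's clique inequalities.

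\begin{fact}[\cite{Pad89}]\label{ft:clique}
If $1\le k\le r-2$, then $h_{\one_r,k}$ is a facet in $r$ variables.
\end{fact}

\section{Exact square root rank of the correlation polytope}
We begin with the algebraic step that will be repeated. The case $R=0$ and $D=I$, over a real field, is the rank bound of Lee and Wei \cite{LW14}.

\begin{theorem}\label{thm:half}
Let $\F$ be a subfield of $\CC$ and let $p$ be a prime with $\sqrt p\notin\F$. Let $R$ be a matrix over $\F$ with $N$ columns, and let $U,D\in\F^{N\times N}$ with $D$ invertible. Then
\[
\dim\bigl(\ker R\cap\ker(U+\sqrt p\,D)\bigr)\le\tfrac12\dim\ker R .
\]
\end{theorem}
\begin{proof}
The nullity of a matrix does not change when the field is extended, so we may work over $\F(\sqrt p)$. Put $W_\pm=\ker R\cap\ker(U\pm\sqrt p\,D)$. Consider the automorphism of $\F(\sqrt p)$ that fixes $\F$ and negates $\sqrt p$. Applied to each coordinate, it exchanges $W_+$ and $W_-$ and preserves linear independence. Thus $\dim W_+=\dim W_-$. A vector $v$ lying in both spaces satisfies $2\sqrt p\,Dv=0$, so $v=0$. Both spaces are contained in $\ker R$, and the inequality follows.
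\end{proof}

\subsection{Application to the slack matrix}
Switching acts transitively on the columns of $S_n$. A single facet with the following property therefore yields a square matrix to which Theorem~\ref{thm:half} applies.

\begin{definition}
A prime $p$ \emph{marks} an integer-valued facet $f$ if there is a point $w$ such that $f(w)/p$ and all the nonzero values $f(x)$ with $x\ne w$ are positive integers whose prime factors are smaller than $p$. Let $\cP_n$ be the set of primes $p\ge5$ that mark some facet in $n$ variables.
\end{definition}

For $n\ge3$ a facet has at least two nonzero values, so a prime that marks it divides a value of its primitive integer multiple. Hence $\cP_n$ is finite.

\begin{proposition}\label{prop:chain}
Let $\K$ be a subfield of $\CC$, and let $V\subseteq\CC^{2^n}$ be a subspace containing a $\K$-root of every facet in $n$ variables. Let $R$ be a matrix over $\K$ of nullity $d$ whose rows lie in $V$. If there are $t$ primes $p\in\cP_n$ with $\sqrt p\notin\K_{<p}$, then $V$ has codimension at most $d/2^t$.
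\end{proposition}
\begin{proof}
We go through the $t$ primes in increasing order, adding rows from $V$ to $R$. When we reach $p$, all entries of the current matrix will lie in $\K_{<p}$. This holds for the first prime by assumption.

Suppose that $p$ marks $f$ at the point $w$. For each $z\in\{0,1\}^n$, choose in $V$ a $\K$-root of the facet $x\mapsto f(x\oplus z\oplus w)$, and make it row $z$ of a square matrix. The off-diagonal entries of this matrix lie in $\K_{<p}$. Each diagonal entry is $\sqrt p$ times a nonzero element of $\K_{<p}$. So the matrix has the form $U+\sqrt p\,D$ with $U,D$ over $\K_{<p}$ and $D$ invertible.

By Theorem~\ref{thm:half}, adding these rows leaves at most half of the nullity. The entries now lie in $\K_{<p}(\sqrt p)$, which is contained in $\K_{<p'}$ for every prime $p'>p$. After $t$ steps we have a matrix with rows in $V$ and nullity at most $d/2^t$.
\end{proof}

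The next lemma provides the primes. Its proof is given in Section~\ref{sec:facets}.

\begin{lemma}\label{lem:supply}
For $7\le n\le12$ we have $|\cP_n|\ge2n-12$, and for $n\ge13$ we have $|\cP_n|\ge n+1$. Moreover, $|\cP_n|=\Omega(2^{n/4}/n)$.
\end{lemma}

For $n\ge13$ this is enough to apply Proposition~\ref{prop:chain} with $R=0$ and obtain full rank. For smaller $n$ we need a better starting matrix. We get one by working modulo $2$, where signs have no effect.

\begin{lemma}\label{lem:2adic}
Let $n\ge4$. Let $R$ have as its rows one signed root of each facet in $n$ variables whose values lie in $\{0,1,3,6\}$. Then the nullity of $R$ is at most $\sum_{j\ge7}\binom nj$.
\end{lemma}
\begin{proof}
The entries of $R$ lie in $\K=\Q(\sqrt2,\sqrt3)$. Extend the $2$-adic valuation of $\Q$ to a valuation $\nu$ of $\K$ with $\nu(2)=1$, and let $\cO=\{\xi\in\K:\nu(\xi)\ge0\}$. Put
\[
\alpha=\frac{\sqrt3-3}{3},\qquad \gamma=9-5\sqrt3+\sqrt6 .
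\]
If $\nu(\xi-\eta)\ge1$ and $\nu(\xi\eta)<2$, then one of $\xi,\eta$ has valuation less than $1$, and hence $\nu(\xi)=\nu(\eta)$. We apply this to the products
\[
(\sqrt3-3)(\sqrt3+3)=-6,\qquad (5-3\sqrt3)(5+3\sqrt3)=-2,\qquad \gamma(\gamma-2\sqrt6)=30(5-3\sqrt3)
\]
and find that $\nu(\alpha)=1/2$ and $\nu(\gamma)=3/4$.

Fix $v\in\ker R$ with entries in $\cO$, and write $L(g)=\sum_x g(x)v(x)$. Let $f$ be a facet with values in $\{0,1,3,6\}$, and let $\chi_f$ be the indicator function of $\{x:f(x)=6\}$. Checking the four possible values shows that $\sqrt f=f+\alpha\binom f2+\gamma\chi_f$. Every signed root of $f$ is congruent to $\sqrt f$ modulo $2\cO$. Since $Rv=0$, it follows that
\begin{equation}\label{eq:mod2}
\nu\Bigl(L(f)+\alpha L\bigl(\tbinom f2\bigr)+\gamma L(\chi_f)\Bigr)\ge1 .
\end{equation}

For $e\le n$, let $I_e$ be the additive group of integer-valued functions of degree at most $e$. By M\"obius inversion it is generated by the monomials of degree at most $e$. It is therefore also generated by the indicators of the subcubes of codimension exactly $e$. These indicators are the images of $x_1\cdots x_e$ under permutations and switchings. In each of the next three steps we apply \eqref{eq:mod2} to one facet and to all its images under these operations.

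First take $f=x_1x_2$. Here $\binom f2=\chi_f=0$, so $\nu(L(g))\ge1$ for all $g\in I_2$. From now on the term $L(f)$ can be dropped from \eqref{eq:mod2}.

Next take $f=h_{\one_4,1}$. As $x_1+\dots+x_4$ runs from $0$ to $4$, its values are $1,0,0,1,3$. Thus $\binom f2=3x_1x_2x_3x_4$ and $\chi_f=0$. We get $\nu(L(g))\ge1/2$ for all $g\in I_4$. Since $\binom f2\in I_4$ for every integer-valued quadratic $f$, the second term can now be dropped as well.

Finally, take $f=h_{\one_5,1}$ if $n=5$, and $f=h_{\one_6,2}$ if $n\ge6$. Their values are $1,0,0,1,3,6$ and $3,1,0,0,1,3,6$, respectively. With $e=\min(n,6)$ we have $\chi_f=x_1\cdots x_e$, and so $\nu(L(g))\ge1/4$ for all $g\in I_e$. For $n=4$ this conclusion already follows from the previous step.

We have shown that the reduction of $v$ modulo the maximal ideal of $\cO$ is orthogonal to all monomials of degree at most $\min(n,6)$. Distinct multilinear monomials are linearly independent functions over any field. The reduction of $v$ therefore lies in a fixed space of dimension $\sum_{j\ge7}\binom nj$.

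It remains to find a basis of $\ker R$ over $\K$ with entries in $\cO$ whose reductions are independent. Write any basis as the columns of a matrix, choose a maximal square submatrix whose determinant has least valuation, and multiply on the right by its inverse. The resulting matrix contains an identity submatrix, and its entries lie in $\cO$ by Cramer's rule.
\end{proof}

\begin{theorem}\label{thm:main}
For every positive integer $n\ne3$ we have $\rootrank(S_n)=2^n$. In the remaining case, $\rootrank(S_3)=7$.
\end{theorem}
\begin{proof}
For $n\le2$ every function on the cube is quadratic. The facets are then the positive multiples of indicators of points, and we may take $S_n$ to be the identity matrix.

For $n=3$, a function is quadratic exactly when its sum over the points of even weight equals its sum over the points of odd weight. Up to scaling, the facets are thus the indicators of the pairs $\{x,y\}$ with $x$ even and $y$ odd. With this scaling $\sqrt{S_3}=S_3$, which has rank at most $7$. A kernel vector of any square root satisfies $v(x)=\pm v(y)$ for all these pairs, so it vanishes as soon as one coordinate does. Hence every square root has rank at least $7$.

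Now let $n\ge4$ and $B\circ B=S_n$. The complex row space $V$ of $B$ contains a signed root of every facet. So it contains the rows of a matrix $R$ as in Lemma~\ref{lem:2adic}, with nullity at most $d_n=\sum_{j\ge7}\binom nj$. If $n\le6$, then $d_n=0$ and we are done.

For $n\ge7$ we apply Proposition~\ref{prop:chain} with $\K=\Q(\sqrt2,\sqrt3)$. Every $p\in\cP_n$ is at least $5$, so $\K_{<p}=\Q_{<p}$ does not contain $\sqrt p$. The codimension of $V$ is therefore at most $d_n/2^{|\cP_n|}$. For $n=7,\dots,12$ the values of $d_n$ are
\[
1,\quad 9,\quad 46,\quad 176,\quad 562,\quad 1586,
\]
and each is less than $2^{2n-12}$. For $n\ge13$ we have $d_n<2^n$. By Lemma~\ref{lem:supply} the codimension is less than one in all cases, so $\rank(B)=2^n$.
\end{proof}

\subsection{Construction of marked facets}\label{sec:facets}
For $k\ge0$, call $|a|-k$ the \emph{height} of $h_{a,k}$. Most of our marked facets come from the following observation.

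\begin{fact}\label{ft:height}
If $h_{a,k}$ is a facet whose height is an odd prime $p>k+1$, then $p$ marks it.
\end{fact}
\begin{proof}
The value at the all-ones point is $p(p-1)/2$. Every other value is $s(s-1)/2$ with $-k\le s\le p-1$, and then $|s|$ and $|s-1|$ are both smaller than $p$.
\end{proof}

We therefore want facets of many different heights. We build them by lifting, in the spirit of \cite{DL92}, from lists whose entries do not grow too quickly.

\begin{definition}
A list of integers $1=a_1\le a_2\le\dots\le a_r$ is \emph{gradual} if
\[
a_i+a_{i+1}\le2+\sum_{l<i}a_l\qquad\text{for all }1\le i<r .
\]
\end{definition}

\begin{lemma}\label{lem:span}
Let $a$ be a gradual list of length $r$ with largest entry $M$. Then $a^Tx$ takes every integer value from $0$ to $|a|$ on $\{0,1\}^r$. Moreover, $Z(h_{a,j})$ affinely spans $\R^r$ whenever $M-1\le j\le|a|-M$.
\end{lemma}
\begin{proof}
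Both claims hold for $a=(1)$. Suppose that they hold for $a$ and that $a'=(a,c)$ is gradual, so that $M\le c\le|a|-2M+2\le|a|$. The first claim for $a'$ follows from $c\le|a|$.

For the second, let $c-1\le j\le|a|$, and call the new variable $y$. Both $j$ and $j+1-c$ are values of $a^Tx$, so $Z(h_{a',j})$ meets both hyperplanes $y=0$ and $y=1$. It suffices to show that its points in one of them span that hyperplane. If $j\le|a|-M$, this holds for $y=0$ by induction, as $j\ge M-1$. Otherwise
\[
M-1\le|a|-M+1-c\le j-c\le|a|-M,
\]
and it holds for $y=1$ by induction.
\end{proof}

\begin{lemma}\label{lem:append}
Let $a$ be a gradual list of length $r\ge2$ with largest entry $M$, and suppose that $h_{a,k}$ is a facet. Let $c=(c_1,\dots,c_t)$ be a list of positive integers with
\[
c_i\le k+1-M\quad\text{for all }i,\qquad c_i+c_l\le k+1\quad\text{for all }i\ne l .
\]
Then $h_{(a,c),k}$ is a facet in $r+t$ variables.
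\end{lemma}
\begin{proof}
As $h_{a,k}$ is a facet of degree two, its zeros affinely span $\R^r$. One of them therefore has $x_r=0$, which shows that $k\le|a|-M$.

We use induction on $t$, the case $t=0$ being the hypothesis. Put $b=(a,c_1,\dots,c_{t-1})$ and $j=k-c_t$. Then $f=h_{b,k}$ is a facet, and $g=h_{b,j}$ differs from it by an affine function. Since $M-1\le j\le|a|-M$, Lemma~\ref{lem:span} shows that the zeros of $g$ whose last $t-1$ coordinates vanish affinely span $\R^r\times\{0\}$.

For each $i<t$ we have $0\le j+1-c_i\le|a|$. By the same lemma, $g$ has a zero whose last $t-1$ coordinates form the $i$th unit vector. Thus $Z(g)$ affinely spans $\R^{r+t-1}$. Lemma~\ref{lem:lift} now shows that $(1-y)f+yg=h_{(a,c),k}$ is a facet.
\end{proof}

We refer to this operation as \emph{appending} $c$. It increases both the height and the number $u$ of Fact~\ref{ft:exchange} by $|c|$.

\begin{lemma}\label{lem:interval}
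Let $H_7,\dots,H_{11}$ be $7,10,15,22,32$, and let $H_n=47+20(n-12)$ for $n\ge12$. For $n\ge7$, every prime $p$ with $n/2+1\le p\le H_n$ belongs to $\cP_n$.
\end{lemma}
\begin{proof}
Consider the following gradual lists. In each row $u=|a|-2k-1$, $C=k+1-M$ with $M$ the largest entry, and $H_r=|a|-k$ is the height.
\[
\begin{array}{r|l|r|r|r|r}
r & a & k & u & C & H_r\\ \hline
4 & 1,1,1,1 & 1 & 1 & 1 & 3\\
5 & 1,1,1,1,2 & 2 & 1 & 1 & 4\\
6 & 1,1,1,1,2,2 & 3 & 1 & 2 & 5\\
7 & 1,1,1,2,2,2,3 & 5 & 1 & 3 & 7\\
8 & 1,1,2,2,2,3,3,4 & 8 & 1 & 5 & 10\\
9 & 1,1,2,2,3,3,4,5,6 & 12 & 2 & 7 & 15\\
10 & 1,1,2,2,3,4,5,6,7,9 & 18 & 3 & 10 & 22\\
11 & 1,1,2,2,3,5,6,7,9,10,13 & 27 & 4 & 15 & 32\\
12 & 1,1,2,2,3,5,6,9,10,13,15,19 & 39 & 7 & 21 & 47
\end{array}
\]
Every row gives a facet $h_{a,k}$. For the first row this is Fact~\ref{ft:clique}. Appending the single entry $C$ to a row gives a facet whose multiset, in the sense of Fact~\ref{ft:exchange}, consists of $u+C$, $C$ and the entries of $a$. This is exactly the multiset of the next row, which is therefore a facet too.

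Now fix $n\ge7$. For $4\le r<\min(n,12)$, append to row $r$ a list of $n-r-1$ ones and one further entry between $1$ and $C$. Lemma~\ref{lem:append} applies because $C+1\le k+1$. As $H_{r+1}=H_r+C$, we obtain facets in $n$ variables of every height from $H_r+n-r$ to $H_{r+1}+n-(r+1)$. If $n>12$, we also append $n-12$ arbitrary entries between $1$ and $20$ to the last row. This gives every height from $47+(n-12)$ to $H_n$.

Together these intervals cover all integers from $n-1$ to $H_n$. In each case the height exceeds $k+1$, because $u>0$. Fact~\ref{ft:height} thus handles the primes $p\ge n-1$ in the stated range. For $n/2+1\le p<n-1$, apply it to the facet $h_{\one_n,n-p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
We treat three ranges of $n$.

\medskip\noindent\emph{The range $7\le n\le12$.}
Lemma~\ref{lem:interval} gives $2,2,3,5,8,12$ primes for $n=7,\dots,12$, respectively. We need $2,3,3,2$ more for $n=8,9,10,11$.

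Suppose that $h_{b,k}$ is a facet in $n-1$ variables, and let
\[
g_b(x)=\sum_{i<l}b_ib_lx_ix_l .
\]
Then $g_b-h_{b,k}$ is affine, and $g_b$ vanishes at the origin and at the unit vectors. By Lemma~\ref{lem:lift}, $F=(1-y)h_{b,k}+yg_b$ is a facet in $n$ variables. The function $g_b$ attains its maximum only at the all-ones point.

We obtain $b$ by appending a list $c$ to one of two gradual lists. The first is $\one_6$, with $k=4$, which gives a facet by Fact~\ref{ft:clique}. The second is $a^*=(1,1,1,1,2,2,3)$, with $k=6$. Here $u=-2$, so this gives a facet by Fact~\ref{ft:exchange} and row $7$ above. All of the following choices satisfy the conditions of Lemma~\ref{lem:append}.
\[
\begin{array}{r|l|l|r|r}
n & a & c & \max g_b & p\\ \hline
8 & \one_6 & 3 & 33 & 11\\
8 & \one_6 & 4 & 39 & 13\\
9 & \one_6 & 2,2 & 43 & 43\\
9 & a^* & 1 & 61 & 61\\
9 & a^* & 3 & 83 & 83
\end{array}
\qquad\qquad
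\begin{array}{r|l|l|r|r}
n & a & c & \max g_b & p\\ \hline
10 & a^* & 1,1 & 73 & 73\\
10 & a^* & 1,3 & 97 & 97\\
10 & a^* & 1,4 & 109 & 109\\
11 & a^* & 1,2,2 & 113 & 113\\
11 & a^* & 1,2,3 & 127 & 127
\end{array}
\]
In every case $p$ marks $F$. Indeed, the prime factors of the nonzero values of $h_{b,k}$ are at most $\max(k+1,|b|-k)<p$. When $\max g_b=p$, all other values of $g_b$ are smaller than $p$. In the two cases with $n=8$, the other nonzero values of $g_b$ are $1,3,6,10,15$, together with $3,7,12,18,25$ in the first case and $4,9,15,22,30$ in the second. Their prime factors are also smaller than $p$. All the listed primes exceed the corresponding $H_n$, so they have not been counted before.

\medskip\noindent\emph{The range $13\le n\le36$.}
Here Lemma~\ref{lem:interval} suffices. For $n=13,14$ it gives the $15$ primes in $[8,67]$. For $15\le n\le20$ it gives the $21$ primes in $[11,100]$. For $21\le n\le36$ it gives the $39$ primes in $[19,200]$.

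\medskip\noindent\emph{The range $n\ge37$.}
Let $a^{(0)}=\one_7$, and let $a^{(m+1)}$ be $a^{(m)}$ followed by four copies of $2^{m+1}$. The list $a^{(m)}$ has length $4m+7$, largest entry $M=2^m$ and sum $8M-1$. It is gradual, since each new inequality in the passage to $a^{(m+1)}$ has left side at most $4M$ and right side at least $7M+1$. Its initial segments are then gradual too.

We claim that $h_{a^{(m)},4M-1}$ is a facet. For $m=0$ this is Fact~\ref{ft:clique}. Given the claim for $m$, append $(2M,2M)$, which changes $u$ from $0$ to $4M$. By Fact~\ref{ft:exchange} we may negate $u$, which changes $k$ to $8M-1$. Appending $(2M,2M)$ once more proves the claim for $m+1$.

Write $n=4m+7+t$ with $2\le t\le5$, so that $m\ge7$. Append $t$ arbitrary entries between $1$ and $2M$ to $a^{(m)}$. This gives facets in $n$ variables with $k+1=4M$ and with every height from $4M+5$ to $8M$. Rosser and Schoenfeld \cite[Corollary~3]{RS62} show that for $X\ge20.5$ the interval $(X,2X]$ contains more than $3X/(5\ln X)$ primes. We take $X=4M$ and note that at most two primes lie in $(4M,4M+4]$. By Fact~\ref{ft:height},
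\[
|\cP_n|\ge\frac{3.4\cdot2^m}{m+2}-2 .
\]
The right side is $\Omega(2^{n/4}/n)$. It exceeds $46$ for $m=7$ and grows by more than $4$ with each further increase of $m$. Hence it is at least $4m+13\ge n+1$.
\end{proof}

\section{An extension to decompositions over number fields}
Lee and Wei \cite{LW14} also study sums of several entrywise squares, because every PSD factorization gives rise to such a sum. Suppose that $S_n=\sum_{j=1}^{\ell}N_j\circ N_j$, where each $N_j$ has rank at most $k$ and is obtained from $\sqrt{S_n}$ by multiplying its entries by rational numbers. Their argument, which uses anticommuting matrices, gives $k\ell\ge\frac12\binom{n}{p+1}$ with $p$ a prime nearest to $n/2$.

We raise this bound to $2^n$. We also allow complex multipliers from a number field whose degree may be doubly exponential in $n$.

\begin{theorem}\label{thm:extension}
Let $n\ge13$, and let $\K\subset\CC$ be a number field with $\log_2[\K:\Q]<|\cP_n|-n$. Suppose that
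\[
S_n=\sum_{j=1}^{\ell}N_j\circ\overline{N_j},\qquad N_j=B_j\circ\sqrt{S_n},
\]
where every $B_j$ has entries in $\K$. Then
\[
\sum_{j=1}^{\ell}\rank(N_j)\ge2^n .
\]
\end{theorem}

By Lemma~\ref{lem:supply}, the hypothesis holds for $\K=\Q$ whenever $n\ge13$. For large $n$ it holds for all number fields of degree at most $2^{\delta2^{n/4}/n}$, where $\delta>0$ is an absolute constant. The bound is attained by dividing the columns into $\ell$ groups and letting $B_j$ be one on the $j$th group and zero elsewhere.

\begin{proof}
At each position where $S_n$ is nonzero, some $B_j$ is nonzero. A finite product of nonzero linear forms cannot vanish on all of $\mathbb Z^\ell$. We can therefore choose integers $\lambda_j$ such that $\sum_j\lambda_jB_j$ is nonzero at all these positions. The row space $V$ of $\sum_j\lambda_jN_j$ then contains a $\K$-root of every facet, and $\dim V\le\sum_j\rank(N_j)$.

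Next we bound the number of primes $p$ with $\sqrt p\in\K_{<p}$. Suppose that $e$ of the first $m$ primes have this property. Adjoining the square roots of these $m$ primes to $\K$ gives a field of degree $[\K:\Q]\,2^{m-e}$ over $\Q$. It has a subfield of degree $2^m$, so $e\le\log_2[\K:\Q]$.

Thus more than $n$ primes $p\in\cP_n$ satisfy $\sqrt p\notin\K_{<p}$. Proposition~\ref{prop:chain} with $R=0$ shows that $V$ has codimension less than one, and hence $\dim V=2^n$.
\end{proof}

\section{Perspective}
Full rank depends on the arithmetic restrictions in our theorems. It fails if the PSD factors may have arbitrary rank, and it also fails if the signs may be replaced by arbitrary complex phases. For the PSD-rank, \cite{FSP16} gives an asymptotically better bound than the one below. For complex phases we use the polygon criterion that underlies the work of Goucha and Gouveia on phaseless rank \cite{GG19}.

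\begin{proposition}
Let $n\ge3$. Then $\prank(S_n)\le\frac78\,2^n$, and there is a complex matrix $N$ with $N\circ\overline N=S_n$ and $\rank(N)\le\frac78\,2^n$.
\end{proposition}
\begin{proof}
Divide the columns into $2^{n-3}$ blocks by fixing all but the first three variables. Within a block, each row is a nonnegative quadratic function on $\{0,1\}^3$, and hence a nonnegative combination of rows of $S_3$. Each block therefore has PSD-rank at most $\prank(S_3)\le\rootrank(S_3)=7$. Taking direct sums of the factorizations proves the first claim.

Within a block, a row has equal sums over the points of even and odd weight. So none of its eight values exceeds the sum of the other seven, and the same is true of their square roots. These square roots are then the side lengths of a closed, possibly degenerate, polygon in $\CC$. Take the sides of this polygon as the corresponding entries of $N$. The eight columns of each block of $N$ sum to zero, which proves the second claim.
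\end{proof}

In particular, $\prank(S_n)<\rootrank(S_n)$ for every $n\ge4$, and Theorem~\ref{thm:extension} cannot hold for unrestricted complex multipliers. We do not know whether the least rank attainable with complex phases is $\Omega(2^n)$. Our proof also relies on having facets of many different heights, so it leaves open the exact square root rank of the particular submatrix used in \cite{LW14}.

\end{document}
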